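\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{theorem}

\def \cD {{\cal D}}
\def \cM {{\cal M}}
\def \cU {{\cal U}}
\def \C {{\mathbb C}}
\def \Ex {{\mathbb E}}
\def \Pb {{\mathbb P}}
\def\tp{\otimes}
\def\defeq{:=}
\def\openone{\hbox{\upshape \small1\kern-3.3pt\normalsize1}}
\def\id{{\rm id}}
\def\tr{{\rm \,tr\,}}

\newcommand \abs[1] {| #1 |}
\newcommand \norm[1] {\| #1 \|}
\newcommand \lnorm[2] {\| #1 \|_{#2}}
\newcommand \trnorm[1] {\lnorm{#1}{1}}
\newcommand \opnorm[1] {\lnorm{#1}{2\to 2}}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent {\bf #1. }}{\hfill
  $\blacksquare$\\}
\newenvironment{rem}{\noindent {\bf Remark. }}{\hfill $\square$\\}

\begin{document}

\letter{Entropy production and cutoff for generic bistochastic quantum
  channels of low Kraus rank}
\begin{center}
Claude\\
Autonomous unpublished manuscript
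\end{center}

\begin{abstract}
Let a bistochastic channel on the $N\times N$ matrices alternate with a
Haar-random unitary that is drawn once and then reused. The channel is
arbitrary, except that its Kraus rank and the inverse of its noise
strength must be at most a small power of $N$. For large $N$ we
determine, with high probability and with explicit error bounds, the
contraction rate of every power of the resulting map and the entropy
along every orbit. Both are governed by one sum of independent random
variables, whose mean increment $h$ is the entropy exchange of the
channel. For a fixed nonunitary noise acting on a subsystem, every pure
state gains entropy at the asymptotic rate $h$ until saturation, and the
contraction rate falls abruptly from one to zero at time $(\ln N)/h$. We
also find the shape of this transition, and give applications to
irreversible processes and to noisy quantum registers.
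\end{abstract}

\pacs{03.65.Yz, 03.67.-a, 05.30.-d}

\nosections

Let $\cM_N$ be the algebra of complex $N\times N$ matrices and $\cD_N$
the set of density matrices in it. We work in the Schr\"odinger picture,
where a channel is a map $T(X)=\sum_{i=1}^k K_iXK_i^*$ with
$\sum_i K_i^*K_i=\openone$. The least possible $k$ is the Kraus rank of
$T$. The channel is bistochastic if also $T(\openone)=\openone$. It then
never decreases the von Neumann entropy
$S(\sigma)\defeq-\tr(\sigma\ln\sigma)$ and never increases the
Hilbert--Schmidt norm $\lnorm{X}{2}$. We write $\trnorm{X}$ and
$\norm{X}$ for the trace norm and the operator norm. For a linear map $G$
on $\cM_N$, the norm $\opnorm{G}$ and the adjoint $G^*$ refer to the
Hilbert--Schmidt inner product.

The contraction rate $C(T)$ is the Lipschitz constant of $T$ on $\cD_N$
in the trace norm. Equivalently \cite{rus},
$$
C(T)=\frac12\max_{\sigma,\sigma'\in\cD_N}\trnorm{T(\sigma)-T(\sigma')},
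$$
and $T$ is strictly contractive if $C(T)<1$. Using a spectral gap
estimate of Streater \cite{str}, Raginsky \cite{rag} related this rate to
the production of entropy.

\begin{theorem}\label{th:rag}
If $T$ is a bistochastic strictly contractive channel on $\cM_N$, then
every $\sigma\in\cD_N$ satisfies
$$
S[T(\sigma)]-S(\sigma)\ge\frac{1-C(T)}{2}\,
\lnorm{\sigma-N^{-1}\openone}{2}^2 .
$$
\end{theorem}

It follows from later work of Hirche and Tomamichel \cite{ht} that in
fact
\begin{equation}
\ln N-S[T(\sigma)]\le C(T)\,[\ln N-S(\sigma)].
\label{eq:ht}
\end{equation}
There are similar bounds in terms of the spectral gap, which lose a factor
of order $\ln N$ \cite{mfw,gr,gg}.

Theorem \ref{th:rag} and Eq.~(\ref{eq:ht}) give no entropy gain for a
large system that meets its environment through a few degrees of freedom.
Indeed, suppose that $k^2<N$. Given a unit vector $\psi$, there is a unit
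vector $\phi$ orthogonal to all the $K_i^*K_j\psi$. The two outputs are
then orthogonal, so $C(T)=1$. Such a system may relax nevertheless, and
two questions arise. At what rate does it actually produce entropy? And
how does that rate determine the contraction rates $C(T^t)$ of the powers
of $T$?

We answer these questions when the noise is prescribed and the internal
dynamics is generic. That is, we fix a bistochastic channel $\Lambda$,
draw a single unitary $U$ from the Haar measure, and iterate
\begin{equation}
T\defeq\Lambda\cU,\qquad \cU(X)\defeq UXU^* .
\label{eq:model}
\end{equation}
The initial state may be chosen with full knowledge of $U$.

The classical case suggests what to expect. Ben-Hamou and Peres
\cite{bp}, following Chatterjee and Diaconis \cite{cd}, composed a sparse
bistochastic matrix with a random permutation. They showed that the chain
reaches equilibrium abruptly, at the moment when its trajectories have
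accumulated an entropy $\ln N$. This abrupt convergence is called cutoff;
see also \cite{ls,bcs}, and \cite{krw} for the quantum notion. The
classical proofs explore a tree-like neighbourhood of each of the $N$
starting points. In our problem there is no such neighbourhood, and the
starting points form a continuum.

To state the result, choose the Kraus operators of $\Lambda$ to be
orthogonal:
$$
\tau(K_i^*K_j)=p_i\delta_{ij},\qquad \tau(X)\defeq N^{-1}\tr X .
$$
The probabilities $p_1,\ldots,p_k>0$ are the nonzero eigenvalues of the
Choi state of $\Lambda$. We assume that $\Lambda$ is not unitary, so that
$k\ge2$, and put
$$
h\defeq-\sum_ip_i\ln p_i,\qquad h_2\defeq-\ln\sum_ip_i^2 .
$$
Thus $0<h_2\le h\le\ln k$. The number $h$ is the entropy exchange
\cite{sch} of $\Lambda$ in the state $N^{-1}\openone$, and $h_2$ is our
measure of the noise strength. Let $\xi_t$ be the sum of $t$ independent
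random variables, each equal to $-\ln p_i$ with probability $p_i$, and let
$\xi_t=0$ for $t\le0$. For $\sigma\in\cD_N$ with eigenvalues $\lambda_j$,
let $\eta_\sigma$ be a further independent variable, equal to
$-\ln\lambda_j$ with probability $\lambda_j$. Define
$$
E_t(\sigma)\defeq\Ex\min\{\ln N,\ \eta_\sigma+\xi_t\}.
$$
Without the ceiling $\ln N$ this would be $S(\sigma)+ht$. We also allow
the system to be entangled with a noiseless reference of dimension
$D\le N$, and set
$$
d_D(t)\defeq\frac12\max_\sigma
\trnorm{(T^t\tp\id)(\sigma)-N^{-1}\openone\tp\sigma_{\rm ref}},
$$
where $\sigma$ ranges over the states on $\C^N\tp\C^D$ and
$\sigma_{\rm ref}$ is the second marginal.

\begin{theorem}\label{th:main}
Let $\Lambda$ be a nonunitary bistochastic channel on $\cM_N$, and put
$$
R\defeq\lceil\max\{k,\ (1+h_2^{-1})\ln^2N\}\rceil,\qquad
\Delta\defeq\lceil500\,h_2^{-1}\ln R\rceil .
$$
Suppose that $N\ge R^{2000}$. Then, with probability at least
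$1-N^{-1/2}$ over $U$, the channel (\ref{eq:model}) has the following
properties for all integers $t\ge0$.
\begin{itemize}
\item[(i)] For every $\sigma\in\cD_N$,
\begin{equation}
E_t(\sigma)-2\Delta h\le S[T^t(\sigma)]\le E_t(\sigma)+2\Delta\ln k .
\label{eq:entropy}
\end{equation}
\item[(ii)] The contraction rate satisfies
\begin{equation}
\Pb(\xi_{t+\Delta}\le\ln N)-\frac1R\le C(T^t)\le
\Pb(\xi_{t-3\Delta}\le\ln N)+\frac1R .
\label{eq:contr}
\end{equation}
\item[(iii)] For every $1\le D\le N$, the distance $d_D(t)$ obeys the
bounds (\ref{eq:contr}) with $\ln(ND)$ in place of $\ln N$.
\end{itemize}
\end{theorem}

So, up to a shift in time, the contraction rate is the probability that
the entropy exchanged with the environment has not yet exceeded $\ln N$.
We have made no effort to optimize the numerical constants.

Suppose, for example, that $p_1,\ldots,p_k$ are fixed while $N\to\infty$.
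Then $\Delta=O(\ln\ln N)$. Fix $a\ge0$ and $\epsilon>0$. By (i) and
Hoeffding's inequality,
\begin{equation}
S[T^t(\sigma)]-S(\sigma)=ht+O(\ln\ln N)
\label{eq:rate}
\end{equation}
uniformly over all $t\le(1-a-\epsilon)h^{-1}\ln N$ and all states whose
nonzero eigenvalues are at least $N^{-a}$. If the variance $v$ of $\xi_1$
is positive, then (ii) and the central limit theorem give, for each real
$y$,
\begin{equation}
\fl\qquad
C(T^t)\to\frac1{\sqrt{2\pi}}\int_y^\infty e^{-z^2/2}\,dz
\qquad\mbox{at}\quad
t=\left\lfloor\frac{\ln N}{h}+y\sqrt{\frac{v\ln N}{h^3}}\right\rfloor ,
\label{eq:profile}
\end{equation}
the convergence being in probability. If $v=0$, the whole transition
takes place within $O(\ln\ln N)$ steps of $h^{-1}\ln N$. By (iii) with
$D=N$, the cutoff in the diamond norm occurs at $2h^{-1}\ln N$.

The proof rests on a norm estimate for long products in which the same
unitary appears repeatedly. Put $\Pi(X)\defeq\tau(X)\openone$ and
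$\cU_0\defeq\cU-\Pi$. For a vector of weights $c\in\C^k$, let
$$
\Lambda_c(X)\defeq\sum_ic(i)K_iXK_i^*,\qquad
\nu(c)\defeq\Big(\sum_i\abs{c(i)}^2p_i^2\Big)^{1/2}.
$$

\begin{theorem}\label{th:norm}
Keep the assumptions of Theorem \ref{th:main}. Fix $1\le t\le R$, vectors
$c_1,\ldots,c_{t-1}\in\C^k$ whose entries have modulus in $[1,R^2]$, and
matrices $Y,Y'$ of operator norm at most one, none of them depending on
$U$. Put
$$
G\defeq\cU_0\Lambda_{c_{t-1}}\cU_0\cdots\Lambda_{c_1}\cU_0,\qquad
\nu\defeq\nu(c_1)\cdots\nu(c_{t-1}).
$$
Then each of the inequalities
\begin{equation}
\opnorm{G}\le R^{105}\nu,\qquad \norm{G^*(Y)}\le R^{105}\nu
\label{eq:norms}
\end{equation}
fails with probability at most $N^{-2}$, and
\begin{equation}
\Ex\,\abs{\tau[Y'G(Y)]}^2\le 2R^{260}\nu^2/N .
\label{eq:second}
\end{equation}
\end{theorem}

The point is that the loss is one fixed power of $R$, and not a constant
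factor for each of the $t$ steps.\\

\begin{proof}
We estimate the expectations of three quantities together: the trace of
the map $(G^*G)^q$, the number $\tr[G^*(Y)^*G^*(Y)]^q$, and
$\abs{\tr[Y'G(Y)]}^2$. In the first two cases $q\defeq\lceil\ln N\rceil$,
and in the third $q\defeq1$. Each quantity contains $m\defeq2qt$ factors
$\cU_0$ or $\cU_0^*$, and $m\le2R^2\le R^3$.

Expand all the Kraus sums, and for the moment read $\cU$ for $\cU_0$. The
trace of the map $X\mapsto WXW^*$ is $\tr W\cdot\tr W^*$. Hence in each
case a term of the expansion is a product of weights and of at most two
matrix traces. These traces contain $2q$ runs $UK_iU\cdots K_jU$ with $t$
letters $U$ each, together with the adjoints of the same runs. Label the
letters $U$ by $x=1,\ldots,m$, consecutively from right to left within
each run. Give the label $x$ also to the letter $U^*$ that comes from the
same factor $\cU$ or $\cU^*$. A run and its adjoint then read
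$$
\cdots U_{x+1}K_{i(x)}U_x\cdots,\qquad
\cdots U_x^*K_{i(x)}^*U_{x+1}^*\cdots .
$$
Call the $2m$ gaps between cyclically adjacent letters corners. There are
$4q$ corners that separate runs. We call them joints; they hold matrices
of norm at most one. The other corners hold the matrices $K_{i(x)}$ and
$K_{i(x)}^*$, which also have norm at most one. Restoring $\cU_0$ amounts
to replacing, for every $x$, the product $U_{ab}\overline{U_{cd}}$ of the
entries contributed by $U_x$ and $U_x^*$ by
$U_{ab}\overline{U_{cd}}-N^{-1}\delta_{ac}\delta_{bd}$.

We first integrate over $U$. For $m\le N$, the Weingarten formula
\cite{cs} states that
$$
\Ex\prod_{x=1}^mU_{a_xb_x}\overline{U_{c_xd_x}}
=\sum_{\alpha,\beta}{\rm Wg}(\alpha^{-1}\beta)
\prod_{x=1}^m\delta_{a_xc_{\alpha(x)}}\delta_{b_xd_{\beta(x)}},
$$
where $\alpha,\beta$ are permutations of the labels. Moreover \cite{mn},
$$
{\rm Wg}(\pi)=N^{-m}\sum_{r\ge0}(-N)^{-r}w_r(\pi),
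$$
where the series converges absolutely and $w_r(\pi)$ is the number of
factorizations $\pi=(x_1\,y_1)\cdots(x_r\,y_r)$ into transpositions with
$x_l<y_l$ and $y_1\le\cdots\le y_r$. Say that a factorization touches the
labels $x_l$ and $y_l$. Now expand the centred product, taking the term
$-N^{-1}\delta\delta$ for the labels in a set $J$. This gives $(-1)^{|J|}$
times the part of the above sum in which $J$ is fixed pointwise by
$\alpha$ and $\beta$ and is not touched. Summing over $J$ therefore
removes exactly the terms in which some common fixed point of $\alpha$ and
$\beta$ is untouched. An untouched label $x$ has $\beta(x)=\alpha(x)$, so
in a surviving term
\begin{equation}
\mbox{every fixed point of $\alpha$ or of $\beta$ is touched.}
\label{eq:touch}
\end{equation}
We call a surviving term a diagram. It is specified by $\alpha$ and the
$r$ transpositions, and its coefficient is $\pm N^{-m-r}$.

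In a diagram, the sum over matrix indices links the corners into cycles,
which we call faces. Each face contributes the trace of the product of the
matrices in its corners. Explicitly, define a permutation $\pi$ of the
$2m$ letters by $\pi(U_x)=U^*_{\alpha(x)}$ and
$\pi(U_y^*)=U_{\beta^{-1}(y)}$. Then the corner to the left of a letter
$L$ is followed in its face by the corner to the right of $\pi(L)$. So the
number $F$ of faces is the number of cycles of $\gamma\pi$, where $\gamma$
sends each letter to the next one in its trace. The permutation $\gamma$
has at most two cycles. The permutation $\pi$ has as many cycles as
$\beta^{-1}\alpha$, hence at least $m-r$, and is therefore a product of at
most $m+r$ transpositions. Each transposition changes the number of cycles
by one. It follows that
$$
g\defeq m+r+2-F\ge0 .
$$

A face without joints alternates between matrices $K$ and $K^*$, so its
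length is even. Call a face regular if it has no joints and has length
two. A regular face consists of $K_{i(x)}$ and $K^*_{i(y)}$ with
\begin{equation}
\alpha(x)=y,\qquad\beta(x+1)=y+1,
\label{eq:regular}
\end{equation}
and it contributes $Np_{i(x)}\delta_{i(x)i(y)}$. Any other face
contributes at most $N$ in modulus. Let $I$ be the number of irregular
corners, that is, of corners outside the regular faces. There are $m-I/2$
regular faces, at most $4q$ faces with a joint, and at most $I/4$ others.
Thus $F\le m-I/4+4q$, which gives
\begin{equation}
I+4r\le b,\qquad b\defeq4g+16q .
\label{eq:defects}
\end{equation}

Next we count the diagrams with a given $g$. By (\ref{eq:defects}) there
are at most $m^b$ choices for the sequence of transpositions. Call a label
a seed if it is touched, or if the corner to the right of its letter $U$
is irregular. There are at most $2r+I\le b$ seeds, and the first label of
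every run is one of them. If $x+1$ is not a seed, then (\ref{eq:regular})
gives $\alpha(x+1)=\beta(x+1)=\alpha(x)+1$. So $\alpha$ is determined by
the list of the seeds and their images, for which there are at most
$m^{2b}$ choices. In all there are at most $m^{3b}\le R^{9b}$ diagrams.

It remains to sum over the Kraus indices in one diagram. Each index $i(x)$
carries a weight $c_x(i(x))$, where $c_x$ now denotes the appropriate one
of the given vectors or its conjugate; thus $\prod_x\nu(c_x)=\nu^{2q}$. On
the set of labels that carry an index, draw an arrow $x\to y$ for each
regular face (\ref{eq:regular}). The components of this graph are directed
cycles and paths, an isolated label being a path. The index must be
constant on each component, so the sum factorizes over the components.
There are three cases.
\begin{itemize}
\item[(a)] A cycle of length at least two contributes
$\sum_i\prod_x\abs{c_x(i)}p_i\le\prod_x\nu(c_x)$. Here we apply the
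Cauchy--Schwarz inequality to two of the factors and
$\abs{c_x(i)}p_i\le\nu(c_x)$ to the rest.
\item[(b)] A cycle of length one contributes
$\sum_i\abs{c_x(i)}p_i\le k^{1/2}\nu(c_x)$. By (\ref{eq:touch}) there are
at most $2r$ such cycles.
\item[(c)] On a path, only the last label lacks its factor $p_i$. Since
$\sum_i\abs{c_x(i)}\le kR^2$ and $\nu(c_x)\ge k^{-1/2}$, the path
contributes at most $R^4\prod_x\nu(c_x)$. The corner holding $K_{i(x)}$ is
irregular for the last label $x$, so there are at most $I$ paths.
\end{itemize}
The total value of the diagram is therefore at most
$N^{F-m-r}R^{4b}\nu^{2q}=N^{2-g}R^{4b}\nu^{2q}$ in modulus. Each of our
three expectations is consequently bounded by
\begin{equation}
N^2\nu^{2q}\sum_{g\ge0}N^{-g}R^{52g+208q}\le2N^2(R^{104}\nu)^{2q}.
\label{eq:total}
\end{equation}
The first two quantities dominate the $2q$th powers of the norms in
(\ref{eq:norms}). By Markov's inequality, each failure probability is at
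most $2N^2R^{-2q}\le N^{-2}$.

In the third case no diagram has $g=0$. Indeed, only the four joints can
form faces of length one, so $F\le m+2$, with equality only if all four
do. If $g=0$, then $r=0$ and equality holds. But the joint holding $Y$
lies between letters $U_x$ and $U_x^*$ with the same label, and it is a
face by itself only if $\beta(x)=x$. As $r=0$, this contradicts
(\ref{eq:touch}). The sum in (\ref{eq:total}) thus starts at $g=1$, which
yields (\ref{eq:second}).
\end{proof}

With all weights equal to one, Theorem \ref{th:norm} shows that the
Hilbert--Schmidt distance to equilibrium is at most of order
$e^{-h_2t/2}$, up to a power of $R$. This proves mixing by the time
$h_2^{-1}\ln N$, which is later than $h^{-1}\ln N$ unless the $p_i$ are
all equal. The weights allow us to sort the Kraus operators of $T^t$ by
their probabilities and to treat each class separately.\\

\begin{proof}[Proof of Theorem \ref{th:main}]
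The assumptions imply $R>10^6$, $\Delta\le R/8$ and
$\Delta h\ge\Delta h_2\ge500\ln R$. Markov's inequality applied to
$e^{-\xi_t}$ gives $\Pb(\xi_t\le y)\le e^{y-h_2t}$. In particular,
\begin{equation}
\fl\qquad
\Pb(\xi_\Delta\le3\ln R)\le R^{-2},\qquad
\Pb(\xi_t\le2\ln N)\le N^{-1}\quad\mbox{for }t\ge R/2 .
\label{eq:tails}
\end{equation}

We begin by discretizing. Put
$n_i\defeq\lfloor R\min\{-\ln p_i,\,4\ln R\}\rfloor$, and let
$\tilde\xi_u$ be obtained from $\xi_u$ by replacing each value $-\ln p_i$
by $n_i/R$. The indices with $p_i<R^{-4}$ have total probability at most
$R^{-3}$. Hence, for $0\le u\le R$,
\begin{equation}
\tilde\xi_u\le\xi_u,\qquad\Pb(\xi_u>\tilde\xi_u+1)\le R^{-2}.
\label{eq:round}
\end{equation}
Let $A_\zeta$ be the map $\Lambda_c$ with $c(i)=\zeta^{n_i}$, and let
$T_\zeta\defeq A_\zeta\cU$. Define $M_{u,n}$ and $M^0_{u,n}$ by
$$
T_\zeta^u=\sum_n\zeta^nM_{u,n},\qquad
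(A_\zeta\cU_0)^u=\sum_n\zeta^nM^0_{u,n}.
$$
These polynomials have degree less than $R^3$. Their coefficients can thus
be extracted by averaging over the set $\Omega$ of $R^3$th roots of unity,
or over any dilate of $\Omega$. The maps $M_{u,n}$ are completely positive
and add up to $T^u$. The Kraus operators of $M_{u,n}$ are the words
$K_{i_u}U\cdots K_{i_1}U$ with $n_{i_1}+\cdots+n_{i_u}=n$. Since
$\sum_ie^{-n_i/R}\le e^{1/R}(1+R^{-3})\le e^{2/R}$,
\begin{equation}
\sum_{n\le R\theta}M_{u,n}\quad\mbox{has Kraus rank at most }e^{\theta+2}
\label{eq:rank}
\end{equation}
for every real $\theta$.

If $\abs\zeta=e^{1/(2R)}$, the weights of $A_\zeta$ have modulus in
$[1,R^2]$, and $\nu(c)\le1$ and $\opnorm{A_\zeta}\le R^3$. If
$\abs\zeta=1$, then $\nu(c)=e^{-h_2/2}$, and the matrices
$A_\zeta^*(\openone)$ and $T_\zeta^u(\openone)$ have norm at most one by
the Cauchy--Schwarz inequality. We may therefore apply Theorem
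\ref{th:norm} to obtain the following bounds, for all $1\le a\le R$ and
all $X\in\cM_N$:
\begin{eqnarray}
\fl\qquad\opnorm{(A_\zeta\cU_0)^a}\le R^{108}
 \qquad(\zeta\in e^{1/(2R)}\Omega),\label{eq:e1}\\
\fl\qquad\opnorm{(\Lambda\cU_0)^\Delta}\le R^{-144},\label{eq:e2}\\
\fl\qquad\abs{\tr[(A_\zeta\cU_0)^a(X)]}\le R^{105}\trnorm{X}
 \qquad(\zeta\in\Omega),\label{eq:e3}\\
\fl\qquad\abs{\tr[(A_\zeta\cU_0)^a(\Lambda\cU_0)^\Delta(X)]}\le
 R^{-145}\trnorm{X}\qquad(\zeta\in\Omega,\ a\le R-\Delta),\label{eq:e4}\\
\fl\qquad\abs{\tau[(A_\zeta\cU_0)^aA_\zeta(\openone)]}\le N^{-1/8}\le
 R^{-250}\qquad(\zeta\in\Omega).\label{eq:e5}
\end{eqnarray}
The first two come from the first inequality in (\ref{eq:norms}); for
(\ref{eq:e2}) we use $e^{-h_2(\Delta-1)/2}\le R^{-249}$. The next two come
from the second inequality with $Y=A_\zeta^*(\openone)$. The last comes
from (\ref{eq:second}) and Markov's inequality. The probability that any
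of them fails is at most $4R^4N^{-2}+2R^{264}N^{-3/4}\le N^{-1/2}$. From
now on we fix a unitary $U$ for which they all hold.

We draw two consequences. Substitute $\cU=\cU_0+\Pi$ in $T_\zeta^u$ and
group the terms according to the first step at which $\Pi$ acts. This
gives
\begin{equation}
T_\zeta^u(X)=(A_\zeta\cU_0)^u(X)+\sum_{a=0}^{u-1}
\tau[(A_\zeta\cU_0)^a(X)]\;T_\zeta^{u-a}(\openone).
\label{eq:first}
\end{equation}
Extract the coefficient of $\zeta^n$, using (\ref{eq:e1}) on
$e^{1/(2R)}\Omega$ for the first term and (\ref{eq:e3}) on $\Omega$ for
the sum. We obtain a decomposition
\begin{equation}
M_{u,n}(X)=M^0_{u,n}(X)+\sum_l\tau(Y_lX)Z_l
\label{eq:split}
\end{equation}
with finitely many terms, in which
\begin{equation}
\opnorm{M^0_{u,n}}\le R^{108}e^{-n/(2R)},\qquad
\sum_l\norm{Y_l}\,\norm{Z_l}\le R^{106}.
\label{eq:splitnorm}
\end{equation}

The second consequence is that, after $\Delta$ preliminary steps, the
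weights of the pieces $M_{u,n}$ hardly depend on the initial state. For
all $\sigma\in\cD_N$ and $0\le u\le R-\Delta$,
\begin{equation}
\sum_n\left|\tr[M_{u,n}T^\Delta(\sigma)]-\Pb(R\tilde\xi_u=n)\right|
\le R^{-2}.
\label{eq:law}
\end{equation}
To see this, fix $\zeta\in\Omega$ and put
$\varphi_u\defeq\tau[T_\zeta^u(\openone)]$. Then $\abs{\varphi_u}\le1$ and
$\varphi_1=\sum_ip_i\zeta^{n_i}$. Apply (\ref{eq:first}), with $u-1$ in
place of $u$, to $X=A_\zeta(\openone)$. By (\ref{eq:e5}) we get
$\abs{\varphi_u-\varphi_1\varphi_{u-1}}\le R^{-249}$, and hence
$\abs{\varphi_u-\varphi_1^u}\le R^{-248}$. As $\Lambda$ is bistochastic,
\begin{equation}
T^\Delta=\Pi+(\Lambda\cU_0)^\Delta .
\label{eq:centre}
\end{equation}
Now apply (\ref{eq:first}) to the traceless matrix
$X=(\Lambda\cU_0)^\Delta(\sigma)$. By (\ref{eq:e4}),
$\abs{\tr T_\zeta^u(X)}\le R^{-144}$. Altogether
$$
\abs{\tr[T_\zeta^uT^\Delta(\sigma)]-\varphi_1^u}\le2R^{-144}.
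$$
The two terms on the left are the generating functions of the two
distributions in (\ref{eq:law}). So each of the at most $R^3$ summands
there is at most $2R^{-144}$, and (\ref{eq:law}) follows.

We can now prove (i). Let $t=\Delta+u\le R$ with $u\ge0$. Write
$\sigma=\sum_j\sigma_j$, where $\sigma_j$ collects the eigenvalues
$\lambda$ with $\min\{\lfloor-\ln\lambda\rfloor,\lfloor\ln N\rfloor\}=j$.
Then $\lnorm{\sigma_j}{2}^2\le e^{-j}$, and $\sigma_j$ has rank at most
$e^{j+1}$. The state $T^t(\sigma)$ is the sum of at most $R^4$ positive
matrices $X_{jn}\defeq M_{u,n}T^\Delta(\sigma_j)$. Put
$$
w_{jn}\defeq\tr X_{jn},\qquad \ell_{jn}\defeq\min\{\ln N,\ j+n/R\}.
$$
From (\ref{eq:split}), (\ref{eq:splitnorm}) and (\ref{eq:rank}) we have
\begin{eqnarray*}
\lnorm{X_{jn}}{2}\le R^{108}e^{-(j+n/R)/2}+R^{106}N^{-1/2}
\le2R^{108}e^{-\ell_{jn}/2},\\
{\rm rank}\,X_{jn}\le k^\Delta e^{\ell_{jn}+3}.
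\end{eqnarray*}
The entropy of a state $\rho$ lies between $-\ln\lnorm{\rho}{2}^2$ and the
logarithm of its rank. The entropy of a mixture exceeds the mean entropy
of its components by an amount between zero and the Shannon entropy of the
weights, which here is at most $4\ln R$. Applying these facts to the
states $X_{jn}/w_{jn}$, we find
$$
-225\ln R\le S[T^t(\sigma)]-\sum_{j,n}w_{jn}\ell_{jn}\le
\Delta\ln k+4\ln R+3 .
$$
The sum in the middle differs from $E_u(\sigma)$ by at most $4$. Indeed,
replacing $w_{jn}$ by $\Pb(R\tilde\xi_u=n)\tr\sigma_j$ costs at most
$R^{-2}\ln N$ by (\ref{eq:law}), replacing $j$ by $\eta_\sigma$ costs at
most $1$, and replacing $\tilde\xi_u$ by $\xi_u$ costs at most
$1+R^{-2}\ln N$ by (\ref{eq:round}). Therefore
\begin{equation}
E_u(\sigma)-\Delta h\le S[T^{\Delta+u}(\sigma)]\le
E_u(\sigma)+2\Delta\ln k .
\label{eq:shifted}
\end{equation}
Since $0\le E_t(\sigma)-E_u(\sigma)\le\Delta h$, this proves
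(\ref{eq:entropy}) for $\Delta\le t\le R$. For $t<\Delta$, use
$E_0(\sigma)\le S(\sigma)\le S[T^t(\sigma)]\le S[T^\Delta(\sigma)]$ and
(\ref{eq:shifted}) with $u=0$. For $t>R$, use
$S[T^R(\sigma)]\le S[T^t(\sigma)]\le\ln N$ and (\ref{eq:shifted}) with
$u=R-\Delta$, noting that $E_{R-\Delta}(\sigma)\ge\ln N-1$ by
(\ref{eq:tails}).

Next come the upper bounds in (ii) and (iii). They are trivial for
$t\le3\Delta$. Let $3\Delta<t\le R$, and put $u\defeq t-2\Delta$ and
$\theta\defeq\ln(ND)$. Split $T^u=L+H$, where $L$ is the map in
(\ref{eq:rank}). Let $\sigma$ be a state on $\C^N\tp\C^D$ and
$\rho\defeq T^\Delta(\sigma)$, with all maps acting on the first factor.
By (\ref{eq:centre}),
\begin{equation}
T^t(\sigma)=T^\Delta L(\rho)+\Pi H(\rho)+(\Lambda\cU_0)^\Delta H(\rho).
\label{eq:three}
\end{equation}
We estimate the last term by (\ref{eq:e2}), (\ref{eq:split}) and
(\ref{eq:splitnorm}). The maps $M^0_{u,n}$ with $n>R\theta$ contribute to
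its trace norm at most
$$
(ND)^{1/2}R^{-144}\cdot R^3\cdot R^{108}e^{-\theta/2}=R^{-33}.
$$
A map $X\mapsto\tau(Y_lX)Z_l$ contributes at most
$N^{-1}\norm{Y_l}\,\trnorm{(\Lambda\cU_0)^\Delta(Z_l)}\le
R^{-144}\norm{Y_l}\,\norm{Z_l}$, and these contributions add up to at most
$R^{-35}$. So the last term of (\ref{eq:three}) has trace norm at most
$R^{-2}$. By (\ref{eq:law}), (\ref{eq:round}) and (\ref{eq:tails}), the
trace of the first term is
$$
\tr L(\rho)\le\Pb(\xi_u\le\theta+1)+2R^{-2}\le
\varepsilon\defeq\Pb(\xi_{t-3\Delta}\le\theta)+3R^{-2}.
$$
Subtracting $\Pi(\sigma)=\Pi L(\rho)+\Pi H(\rho)$ from (\ref{eq:three})
gives $d_D(t)\le\varepsilon+R^{-2}$. If $D=1$, the first two terms of
(\ref{eq:three}) add up to a state that dominates
$(1-\varepsilon)N^{-1}\openone$. Two such states differ by at most
$2\varepsilon$ in trace norm, so $C(T^t)\le\varepsilon+R^{-2}$ as well. At
$t=R$ these bounds are smaller than $1/R$, by (\ref{eq:tails}). This
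settles the case $t>R$ too, because $d_D(t)$ and $C(T^t)$ are
nonincreasing.

For the lower bounds we may assume $t\le R-\Delta$, since otherwise they
are negative. Let $L$ be the map in (\ref{eq:rank}) with $u\defeq t$ and
$\theta\defeq\ln(ND)-3\ln R$. Let $\sigma$ be a pure state that maximally
entangles the reference with the span of $D$ leading eigenvectors of
$L^*(\openone)$. Using (\ref{eq:law}) for the state $N^{-1}\openone$, and
then (\ref{eq:round}) and (\ref{eq:tails}), we get
$$
\tr L(\sigma)\ge\tr L(N^{-1}\openone)\ge\Pb(\xi_t\le\theta)-R^{-2}
\ge\Pb[\xi_{t+\Delta}\le\ln(ND)]-2R^{-2}.
$$
The support of $L(\sigma)$ has dimension at most $e^{\theta+2}\le ND/R^2$.
It therefore has probability at most $R^{-2}$ in the maximally mixed state
$\Pi(\sigma)$, and at least $\tr L(\sigma)$ in the state $T^t(\sigma)$.
This proves the lower bound on $d_D(t)$. The one in (ii) follows from
$C(T^t)\ge d_1(t)$.
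\end{proof}

\begin{rem}
The Haar measure entered the proof only through polynomials of degree at
most $2R^2$ in $U$ and in $\overline U$. Theorem \ref{th:main} therefore
holds when $U$ is drawn from any unitary $2R^2$-design. By conditioning,
it also applies to every random bistochastic channel that meets its
hypotheses and whose law is invariant under right composition with
unitary channels. One example is
$X\mapsto\sum_{i=1}^k\mu_iU_iXU_i^*$, with $k\ge2$ fixed positive weights
$\mu_i$ and independent Haar unitaries $U_i$. Here the $p_i$ differ from
the $\mu_i$ by $O(1/N)$ in probability, so (\ref{eq:rate}) and, for
unequal weights, (\ref{eq:profile}) hold with $h$ and $v$ computed from
the $\mu_i$.
\end{rem}

Cutoff does not require the $p_i$ to be fixed. Treating the indices with
$p_i<R^{-4}$ separately, and using $h_2\ge1/R$, we find
$$
v\le\sum_ip_i\ln^2p_i\le5h\ln R,\qquad h\le6h_2\ln R .
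$$
For the second inequality, note that $-\ln p\le5(1-p)\ln R$ on
$[R^{-4},1]$ and that $\sum_ip_i(1-p_i)\le h_2$. Now consider any sequence
of channels with $\Delta h=o(\ln N)$. Then $\ln R=o(\ln N)$, so Theorem
\ref{th:main} applies for large $N$, and $v/h=o(\ln N)$. Chebyshev's
inequality and (\ref{eq:contr}) show that, for each fixed $\epsilon>0$,
$C(T^t)$ tends in probability to one for $t\le(1-\epsilon)h^{-1}\ln N$ and
to zero for $t\ge(1+\epsilon)h^{-1}\ln N$. As $\Delta h=O(\ln^2R)$, this
covers all nonunitary bistochastic channels for which $k$ and $1/h_2$ are
at most $\exp[o(\sqrt{\ln N})]$.

No choice of the unitary brings complete relaxation earlier, to leading
order. Let $U$ be arbitrary. For a pure initial state, the entropy after
$t$ steps is at most the Shannon entropy of the Kraus indices
$(i_1,\ldots,i_t)$, hence at most the mean of $-\sum_j\ln p_{i_j}$. After
averaging over an orthonormal basis of initial states, each $i_j$ has the
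law $p$. So some pure state has entropy at most $ht$ after $t$ steps, and
(\ref{eq:ht}) gives $C(T^t)\ge1-ht/\ln N$.

Let us compare our argument with earlier work. Spectral gaps of mixtures
of independent Haar unitaries were estimated by Hastings \cite{has} and
Pisier \cite{pis}. Bordenave and Collins \cite{bc} found the limiting norm
of any fixed polynomial in the corresponding maps $\cU$, and the use of a
centred Weingarten formula is taken from them. The deduction of cutoff
from norm bounds goes back to Lubetzky and Peres \cite{lp}, and Bordenave
and Lacoin \cite{bl} extended it to walks with unequal weights. For a
fixed number of independent Haar unitaries, these works already supply the
tools to locate the cutoff to first order. Theorem \ref{th:main} treats an
arbitrary given noise, whose Kraus operators need not be unitary or random
and may grow in number with $N$. It also gives the profile of the cutoff
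and the entropy along every orbit. Theorem \ref{th:norm} is a
finite-dimensional counterpart, for $U\tp\overline U$, of the bounds on
powers of $R$-diagonal operators due to Haagerup and Larsen \cite{hl} and
to Kemp and Speicher \cite{ks}. Our results say nothing about any
particular unitary, and they do not resolve the entropy gain during the
first $O(\Delta)$ steps.

We close with two applications, to (a) the statistical physics of
irreversible processes and (b) the storage of information in a noisy
quantum register.

For the first, take $\Lambda=\Lambda_0\tp\id$, where $\Lambda_0$ is a
fixed nonunitary bistochastic channel on a small subsystem. Then
(\ref{eq:model}) is the random-matrix model of a periodically driven
chaotic system in local contact with an environment at infinite
temperature. Alicki, {\L}ozi\'nski, Pako\'nski and \.Zyczkowski
\cite{alpz} observed numerically a linear growth of entropy in repeatedly
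measured chaotic systems, and attributed it to free independence of the
measurement and the dynamics. Eq.~(\ref{eq:rate}) proves such a law in the
random-matrix model, for all pure initial states at once. The slope is the
entropy exchange of $\Lambda_0$, the same quantity that governs the
thermodynamic cost of error correction in \cite{ncsb}. Knowledge of the
dynamics does not enable one to prepare a pure state with a smaller
asymptotic slope.

For the second, consider $n$ qubits, so that $N=2^n$. At each step every
qubit independently suffers each of the three Pauli errors with
probability $\gamma/3$. Put
$$
H(\gamma)\defeq-(1-\gamma)\ln(1-\gamma)-\gamma\ln(\gamma/3),
$$
and fix $0<\gamma<1/4$ with $2000H(2\gamma)<\ln2$. This noise has full
Kraus rank, but we may condition it on producing at most $2\gamma n$
errors per step. By the Chernoff bound, this changes $C(T^t)$ by at most
$2te^{-\gamma n/3}$. For large $n$ the conditioned channel has
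$R\le e^{nH(2\gamma)}$ and $h_2\ge\gamma n/2$. Theorem \ref{th:main} thus
applies with $\Delta=O[\ln(1/\gamma)]$, and $\xi_t/n\to tH(\gamma)$ in
probability for fixed $t$. Hence there is an absolute constant $c$ such
that, as $n\to\infty$ with $t$ fixed,
$$
C(T^t)\to\left\{\begin{array}{ll}
1&\mbox{if }t<\ln2/H(\gamma)-c\ln(1/\gamma),\\
0&\mbox{if }t>\ln2/H(\gamma)+c\ln(1/\gamma),
\end{array}\right.
$$
in probability. An idle register keeps a bit, by repetition, for a time of
order $\gamma^{-1}\ln n$. A register that iterates a generic unitary loses
every bit, however it was encoded, after about $\ln2/H(\gamma)$ steps,
and this number does not grow with $n$.

\end{document}
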